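# Optimal quasi-projections onto quadratic hypersurfaces from matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-projection maps a point onto a central quadric without diagonalizing the matrix of the quadric. We study how well this can be done when the centre is known and the matrix, of order $n$ and condition number at most $\kappa$, is accessed only through $k$ matrix-vector products. For points outside an ellipsoid and $n\ge 2k+4$, the best worst-case ratio between the achieved distance and the true distance is of order $1+\sqrt\kappa/k$, for deterministic and randomized methods alike. We characterize the optimal deterministic ratio exactly and show that a Krylov method attains it. A ratio independent of $\kappa$ requires at least $n-1$ products. From inside an ellipsoid, by contrast, $O(\log n)$ products give a constant ratio with probability $2/3$. For points on the side of a hyperboloid that does not contain the centre, the best randomized ratio is of order $(1+\sqrt\kappa/k)(1+\sqrt\kappa\min\{1,(\log n)/k\})$, provided that $k\ge6$ and $n$ exceeds a fixed polynomial in $\kappa$.

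## 1 Introduction

Van Hoorebeeck, Absil and Papavasiliou [1] give two ways of mapping a point onto a central quadric. The first is the exact projection, which relies on a full eigenvalue decomposition. The second, called *quasi-projection*, intersects the quadric with a line through the point, directed either towards the centre or along the gradient. Once the centre is known, it costs one or two matrix-vector products. Used within alternating projections, the gradient-based variant comes close to the best objective in the experiments of [1], but no bound on its error is given.

This leaves open whether a better construction, with a few more products, could be accurate on every instance. We answer this question by comparing all methods that use $k$ products. Their quality is measured by the worst-case *ratio* between the distance to the returned point and the distance to the quadric.

The first part of the paper (Section 2) analyses the method that replaces the line by a Krylov subspace. For points outside an ellipsoid, we reduce its ratio to a scalar polynomial inequality. When $n\ge2k+1$, no deterministic method has a smaller ratio. In particular, the centre-based quasi-projection of [1] is an optimal deterministic one-product method, with ratio $(\kappa+1)/(2\sqrt\kappa)$. We then treat hyperboloids and points on the side of the centre.

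Krylov methods of this kind are classical for the trust-region subproblem [2]. The closest analysis is that of Carmon and Duchi [3], who bound the additive error in the objective, give lower bounds for Krylov methods, and add a random Krylov subspace to handle the hard case. We use the same subspaces. First-order projection with small additive errors is studied in [4]. Our requirement is different: the output must lie on the quadric, and its error is measured relative to a distance that may be arbitrarily small. The adversary used against deterministic methods follows Nemirovski [5].

The second part (Section 3) gives lower bounds that also cover adaptive randomized methods. Outside an ellipsoid, a ratio $\rho\ge2$ costs $\Theta(\min\{n,\lceil\sqrt\kappa/\rho\rceil\})$ products, in every dimension. A guarantee independent of $\kappa$ costs at least $n-1$ products, while $n$ products reveal the whole matrix. Thus the convex case, which is regarded as the easy one in [1], is much more expensive in this model than the nonconvex projection from inside the ellipsoid. Hyperboloids follow a different law, which we determine in high dimension, including its dependence on $\log n$. Theorem 3.7 collects the results.

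Two earlier ideas underlie these lower bounds. Braverman, Hazan, Simchowitz and Woodworth [6] showed that adaptive products with a Wishart matrix leave an independent Wishart Schur complement. We combine this with a recursion that remains effective when the method starts very close to the null vector it has to find. Simchowitz, El Alaoui and Recht [7] proved logarithmic lower bounds for finding a planted eigenvector. Section 3.3 and the randomized bounds of Section 3.5 are versions of their result, proved here in the form we need. To our knowledge, the exact characterization of Section 2.3 and the matching bounds for outer points are new.

## 2 Quasi-projection onto a quadric

### 2.1 Problem formulation

Let $B$ be a symmetric matrix of order $n\ge2$ whose eigenvalues $\lambda_i$ satisfy $1\le|\lambda_i|\le\kappa$, at least one of them being positive. We write
$$q(x)=x^\top Bx,\qquad \mathcal Q=\{x\in\mathbb R^n: q(x)=1\}.$$
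The quadric is an *ellipsoid* if $B\succ0$, and a *hyperboloid* otherwise. The point $x^0$ to be projected is *outer* if $q(x^0)>1$, and *inner* if $q(x^0)<1$. This gives four classes of instances. We denote by $p$ a nearest point of $\mathcal Q$ to $x^0$, and set $\delta=\|p-x^0\|$.

Ratios of distances do not change under translation and scaling. Hence this form covers every nonempty quadric $\{(x-d)^\top B(x-d)=r\}$ with $r>0$, known centre $d$, and condition number at most $\kappa$.

**Definition 2.1.** For $k\ge1$, a *$k$-product quasi-projection* receives $x^0$ and $\kappa$, chooses vectors $v_1,\dots,v_k$ one after another, observes each $Bv_j$, and returns a point $x$. All other computations are free and exact. It has *ratio* $\rho$ on a class if, on every instance of the class,
$$x\in\mathcal Q\quad\text{and}\quad\|x-x^0\|\le\rho\,\delta .$$
A randomized method must achieve this with probability at least $2/3$. The infima of the achievable ratios are denoted by $R_k^{\rm det}$ and $R_k^{\rm ran}$. They are infinite if no ratio is achievable.

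Clearly $1\le R_k^{\rm ran}\le R_k^{\rm det}$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\ell=\log n$.

### 2.2 Krylov quasi-projection

Let $\mathcal K_j(x)=\operatorname{span}\{x,Bx,\dots,B^{j-1}x\}$.

**Algorithm 1** (Krylov quasi-projection).

1. In the deterministic variant, set $V=\mathcal K_k(x^0)$, or take any line through the origin if $x^0=0$.
2. In the randomized variant, draw $\xi$ uniformly on the unit sphere and set $V=\mathcal K_j(x^0)+\mathcal K_j(\xi)$, with $j=\lfloor k/2\rfloor$.
3. Return a nearest point of $\mathcal Q\cap V$ to $x^0$, if this set is nonempty.

The restriction of $q$ to $V$ is known after $k$ products. Step 3 is an exact projection in dimension at most $k$. It can be computed as in [1], leaving unchanged the coordinates in the kernel of the restricted form.

For $k=1$ and $x^0\neq0$, the deterministic variant is the centre-based quasi-projection. For $k=2$, its subspace also contains the gradient-based one.

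Since $x^0\in V$, continuity gives the following fact, which we use repeatedly. If $x\in V$ lies on $\mathcal Q$ or on the side opposite to $x^0$, then Algorithm 1 returns a point within distance $\|x-x^0\|$ of $x^0$.

Such points will be built from the Fejér kernel.

**Proposition 2.1.** *Let $j\ge2$ and $a_j=(j^2-1)/3$, so that $a_j\ge j^2/4$. There is a polynomial $F_j$ of degree $j-1$ with $F_j(0)=1$ and*
$$0\le F_j(y)\le\frac1{1+a_jy}\quad(0\le y\le1),\qquad F_j(-y)\ge1+a_jy\quad(y\ge0).$$

*Proof.* Define $F_j(\sin^2t)=\sin^2(jt)/(j^2\sin^2t)$. Then
$$F_j(y)=\prod_{i=1}^{j-1}(1-y/y_i),\qquad y_i=\sin^2(i\pi/j),$$
and expansion at $t=0$ gives $\sum_i1/y_i=a_j$. This proves the last inequality. It also gives $F_j(y)\le e^{-a_jy}\le1/(1+a_jy)$ for $0\le y\le y_1$. For $y_1\le y\le1$ we have $y\ge4/j^2$, and therefore $F_j(y)\le1/(j^2y)\le1/(1+a_jy)$. ∎

### 2.3 Ellipsoid case, outer point

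Let $\rho_k(\kappa)$ be the infimum of the numbers $\rho\ge1$ with the following property: for every $\nu>0$ there is a real polynomial $\varphi$ of degree less than $k$ such that
$$(1-\varphi(\lambda))^2+\nu\lambda\,\varphi(\lambda)^2\le\frac{\rho^2\nu\lambda}{\rho^2+\nu\lambda}\qquad\text{for all }\lambda\in[1,\kappa].\tag{1}$$
We show that this number is the optimal deterministic ratio, and then estimate it. The right-hand side of (1) comes from the identity
$$\min_{x\in\mathbb R^n}\ \rho^2\|x-x^0\|^2+\nu q(x)=\sum_i\frac{\rho^2\nu\lambda_i}{\rho^2+\nu\lambda_i}(x_i^0)^2,\tag{2}$$
written in an eigenbasis of $B$. The minimizer is $(I+\nu B/\rho^2)^{-1}x^0$.

**Proposition 2.2.** *For outer points of ellipsoids, the deterministic Algorithm 1 has ratio $\rho_k(\kappa)$.*

*Proof.* Let $\rho$ have the property above. The output $\hat x$ is the projection of $x^0$ onto the convex set $\{x\in V:q(x)\le1\}$. The origin is a Slater point and $x^0$ is infeasible, so there is a multiplier $\nu>0$ with
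$$\|\hat x-x^0\|^2+\nu=\min_{x\in V}\ \|x-x^0\|^2+\nu q(x).$$
Take $x=\varphi(B)x^0$, with $\varphi$ as in (1). This bounds the minimum by (2), which is at most $\rho^2\delta^2+\nu$ by evaluation at $p$. ∎

**Proposition 2.3.** *For outer points of ellipsoids and $n\ge2k+1$, we have $R_k^{\rm det}=\rho_k(\kappa)$.*

*Proof.* Let $1\le\rho<\rho_k(\kappa)$, and fix $\nu$ for which (1) has no solution. Let $f_\lambda(\varphi)$ be the left-hand side of (1) minus its right-hand side. This is a convex function of the $k$ coefficients of $\varphi$, and it is nonpositive when $\varphi(\lambda)=1/(1+\nu\lambda)$. In particular, $\kappa>1$.

We first build an instance that is hard for Algorithm 1. By continuity in $\lambda$, the closed convex sets $\{f_\lambda\le0\}$ with $1<\lambda<\kappa$ have empty intersection. By interpolation, any $k$ of them have a nonempty compact intersection. Compactness and Helly's theorem give distinct $\lambda_1,\dots,\lambda_{k+1}\in(1,\kappa)$ whose sets have empty intersection.

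The coercive function $\max_if_{\lambda_i}$ therefore has a positive minimum. Convex separation gives weights $\omega_i\ge0$ such that
$$\sum_i\omega_if_{\lambda_i}(\varphi)>0\qquad\text{for every }\varphi\text{ of degree less than }k.\tag{3}$$
All weights are positive, again by interpolation.

Set $\Lambda=\operatorname{diag}(\lambda_i)$, $b=(\sqrt{\omega_i})_i$ and $z=(I+\nu\Lambda/\rho^2)^{-1}b$. Scale the weights so that $z^\top\Lambda z=1$. Then $b^\top\Lambda b>1$. By (2) and (3),
$$x=\varphi(\Lambda)b,\quad\deg\varphi<k,\quad x^\top\Lambda x\le1\quad\Longrightarrow\quad\|x-b\|>\rho\|z-b\|.\tag{4}$$
Let $T$ be the tridiagonal matrix of $\Lambda$ in the basis obtained by orthonormalizing $b,\Lambda b,\dots,\Lambda^kb$.

Now consider any deterministic method. Give it $x^0=\|b\|u_1$, where $u_1$ is a unit vector. When it submits $v_j$, choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j,v_1,\dots,v_j$. Answer according to
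$$B=UTU^\top+I-UU^\top,\qquad U=(u_1,\dots,u_{k+1}).$$
This is consistent: $v_j\perp u_i$ for $i>j$, so $Bv_j$ involves only $u_1,\dots,u_{j+1}$. Moreover, no answer depends on $T_{k+1,k+1}$.

Let $x\in\mathcal Q$ be the output. If $u_{k+1}^\top x\ne0$, a small change of $T_{k+1,k+1}$ gives an admissible instance with the same answers, on which $x\notin\mathcal Q$. Otherwise, the component of $x$ in $\operatorname{span}\{u_1,\dots,u_k\}$ satisfies $q\le1$ and is no farther from $x^0$ than $x$ is. Then (4) gives $\|x-x^0\|>\rho\delta$. Proposition 2.2 provides the reverse inequality. ∎

**Proposition 2.4.** *We have $\rho_1(\kappa)=(\kappa+1)/(2\sqrt\kappa)$, and $\rho_k(\kappa)^2\le2+6\kappa/k^2$ for every $k\ge1$.*

*Proof.* For $k=1$, the output is $x=x^0/\sqrt{q(x^0)}$. The tangent hyperplane at $x$ separates $x^0$ from the ellipsoid, so $\delta\ge\|x^0-x\|\cos\angle(x,Bx)$. From $(B-I)(\kappa I-B)\succeq0$ we obtain Kantorovich's inequality
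$$(\kappa+1)\,x^\top Bx\ge\|Bx\|^2+\kappa\|x\|^2\ge2\sqrt\kappa\,\|x\|\|Bx\|.$$
Thus the ratio is at most $(\kappa+1)/(2\sqrt\kappa)$. This value is approached in the plane, with $B=\operatorname{diag}(1,\kappa)$ and $x^0=t(1,\kappa^{-1/2})/\sqrt2$, as $t\downarrow1$. Propositions 2.2 and 2.3 identify it with $\rho_1(\kappa)$.

Let $k\ge2$, $s=1+6\kappa/k^2$ and $\rho^2=s+1$. Put $t=\nu\lambda$ and $P=1-(1+t)\varphi$. As $\varphi$ varies, $P$ ranges over the polynomials in $t$ of degree at most $k$ with $P(-1)=1$. Completing the square turns (1) into
$$P(t)^2\le\frac{st^2}{s+1+t},\qquad \nu\le t\le\nu\kappa .$$
If $\nu\ge2$, then $P=1$ works, because $s(t-1)\ge1$. If $\nu<2$, take
$$P(t)=-t\,F_k\!\left(\frac{1+t}{1+2\kappa}\right).$$
The inequality then follows from $F_k(y)^2\le1/(1+2a_ky)$ and $2a_ks\ge1+2\kappa$. ∎

### 2.4 Hyperboloid case, outer point

We cross the quadric in two moves. The first has length at most $\delta$ and leaves a residual proportional to $\delta^2$. The second removes this residual.

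**Proposition 2.5.** *Let $M=\pm B$, let $0\le\theta\le\kappa$ satisfy $M+\theta I\succeq0$, and let $j\ge2$. There is $x\in\mathcal K_j(x^0)$ with*
$$\|x-x^0\|\le\delta,\qquad x^\top Mx\le p^\top Mp+(\theta+8\kappa/j^2)\delta^2 .$$

*Proof.* The function $f(x)=x^\top Mx+\theta\|x-x^0\|^2$ is convex, and its gradient is $4\kappa$-Lipschitz. Minimize it over the ball $\|x-x^0\|\le\delta$ by the accelerated projected gradient method, started at $x^0$. With Lipschitz constant $L$ and minimizer $x^*$, the error after $i$ steps is at most $2L\|x^*-x^0\|^2/(i+1)^2$ [8, Theorem 4.4]. After $j-1$ steps, the iterate belongs to $\mathcal K_j(x^0)$ and satisfies $f(x)\le f(p)+8\kappa\delta^2/j^2$. ∎

**Proposition 2.6.** *Let $q(x)=1+E$ with $E>0$, and let $j\ge2$. There is $x'\in\mathcal K_j(x)$ with $q(x')\le1$ and $\|x'-x\|^2\le(1+4\kappa/j^2)E$.*

*Proof.* Work in an eigenbasis. Set $h=F_j(B/\kappa)x-x$ and $\psi_i=|F_j(\lambda_i/\kappa)-1|$. By Proposition 2.1, every $\psi_i$ is at least $\eta=a_j/(\kappa+a_j)$, and $\psi_i\le1$ when $\lambda_i>0$. For $0\le t\le1$,
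$$q(x)-q(x+th)=\sum_{\lambda_i>0}\lambda_ix_i^2(2t\psi_i-t^2\psi_i^2)+\sum_{\lambda_i<0}|\lambda_i|x_i^2(2t\psi_i+t^2\psi_i^2).$$
Each bracket is at least $\max\{t\psi_i,t^2\psi_i^2\}$. Hence the decrease is at least $\max\{t\eta\|x\|^2,\ t^2\|h\|^2\}$. We distinguish three cases.

- If $\|h\|^2\ge E$, take $x'=x+\sqrt E\,h/\|h\|$.
- If $\|h\|^2<E\le\eta\|x\|^2$, take $x'=x+h$.
- Otherwise $\|x\|^2<E/\eta$, and we take $x'=0$.

In each case $q(x')\le1$ and $\|x'-x\|^2\le E/\eta\le(1+4\kappa/j^2)E$. ∎

The random subspace supplies a direction of large curvature. The following estimate is standard, see [9].

**Proposition 2.7.** *Let $M=\pm B$ have largest eigenvalue $\theta\ge1$, with unit eigenvector $u$. With probability at least $2/3$ we have $(u^\top\xi)^2\ge1/(9n)$. In that case, if $j-1\ge\sqrt{\kappa/\theta}\,\log_2(12\sqrt{n\kappa})$, then $\mathcal K_j(\xi)$ contains a unit vector $w$ with $w^\top Mw\ge\theta/2$.*

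*Proof.* The first claim follows from $\mathbb P(|u^\top\xi|\le t)\le t\sqrt n$. Let $P$ be the Chebyshev polynomial of degree $j-1$ for the interval $[-\kappa,\theta/2]$. It is bounded by one on that interval, and
$$P(\theta)\ge\tfrac12\big(1+\sqrt{\theta/\kappa}\big)^{j-1}\ge6\sqrt{n\kappa}.$$
Thus $w=P(M)\xi$ satisfies $w^\top(M-\theta I/2)w\ge2\theta\kappa-3\kappa/2>0$. Normalize $w$. ∎

**Proposition 2.8.** *Consider outer points of hyperboloids. For $k\ge3$, the deterministic Algorithm 1 has ratio $C\sqrt\kappa\,(1+\sqrt\kappa/k)$. For $k\ge6$ and $n\ge\kappa$, the randomized variant has ratio*
$$C\left(1+\frac{\sqrt\kappa}k\right)\left(1+\sqrt\kappa\,\min\left\{1,\frac\ell k\right\}\right).$$

*Proof.* Let $-\theta$ be the smallest eigenvalue of $B$. Apply Proposition 2.5 with $M=B$ and $j=\lceil k/2\rceil$. If the resulting point is still outer, apply Proposition 2.6 to it with the same $j$. The final point lies in $\mathcal K_{2j-1}(x^0)\subseteq\mathcal K_k(x^0)$. The deterministic output is therefore within distance
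$$\Big(1+\sqrt{(1+16\kappa/k^2)(\theta+32\kappa/k^2)}\Big)\delta\tag{5}$$
of $x^0$. Since $\theta\le\kappa$, the first claim follows.

For the second claim, let $j=\lfloor k/2\rfloor$ and let $C_0$ be a large constant. If $\theta\le C_0\kappa\ell^2/k^2$, use (5) with $j$ in place of $k$.

Otherwise $\theta\ge8\kappa/j^2$, and Proposition 2.5 gives $x\in V$ with $\|x-x^0\|\le\delta$ and $q(x)\le1+2\theta\delta^2$. With probability at least $2/3$, Proposition 2.7 gives a unit vector $w\in V$ with $q(w)\le-\theta/2$. One of the points $x\pm2\delta w$ then satisfies $q\le1$, so the output is within distance $3\delta$. ∎

### 2.5 Inner points

**Proposition 2.9.** *For inner points of ellipsoids, the deterministic Algorithm 1 has ratio $\sqrt\kappa$, and for $k\ge6$ the randomized variant has ratio $\min\{\sqrt\kappa,\,1+(9n)^{1/k}\}$. For inner points of hyperboloids, the randomized variant has ratio $3$ if $n\ge\kappa$ and $k\ge C\sqrt\kappa\,\ell$.*

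*Proof.* Let $\theta$ be the largest eigenvalue of $B$, and let $j=\lfloor k/2\rfloor$.

For an ellipsoid, put $t=\sqrt{q(x^0)}$. The function $\sqrt q$ is $\sqrt\kappa$-Lipschitz, so $\delta\ge(1-t)/\sqrt\kappa$. A radial move of length at most $1-t$ reaches $\mathcal Q$. This gives the ratio $\sqrt\kappa$ for both variants.

Next, let $x=x^0+\delta Bx^0/\|Bx^0\|$, or $x=0$ if $x^0=0$. Then
$$1=q(p)\le q(x^0)+2\delta\|Bx^0\|+\theta\delta^2\le q(x)+\theta\delta^2 .$$
Let $w$ be the unit vector along $B^{j-1}\xi$. The moments $\mu_i=\xi^\top B^i\xi$ are log-convex, and $\mu_0=1$. On the event of Proposition 2.7,
$$q(w)=\frac{\mu_{2j-1}}{\mu_{2j-2}}\ge\mu_{2j-1}^{1/(2j-1)}\ge\theta\,(9n)^{-1/(2j-1)} .$$
One of the points $x\pm(9n)^{1/(4j-2)}\delta w$ therefore satisfies $q\ge1$. It remains to note that $4j-2\ge k$.

For a hyperboloid, Proposition 2.5 with $M=-B$ gives $x$ within distance $\delta$ of $x^0$ with $q(x)\ge1-2\theta\delta^2$. Proposition 2.7 gives $w$ with $q(w)\ge\theta/2$. One of the points $x\pm2\delta w$ satisfies $q\ge1$. ∎

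## 3 Lower bounds for general quasi-projections

### 3.1 Random instances

We count the output as one more query, taking it to be zero if the method fails. A method then makes $J=k+1$ queries, and their span $V$ contains its output. If $B$ is block diagonal with independent blocks, each product amounts to one query to each block. The other blocks then act as independent randomness.

Each proof exhibits an event of probability at least $0.8$ on which a random instance belongs to the class and the output is either infeasible or too far away. This suffices, since a method with the claimed ratio would succeed on an instance of the class with probability at least $0.8\cdot\frac23>0.2$.

For convenience, we describe instances with a general level $q(x)=r$ and with singular values in a fixed interval whose endpoints have ratio at most $\kappa$. Rescaling brings them to the form of Section 2.1.

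### 3.2 Ellipsoid case, outer point

We construct a matrix whose null vector is close to $e_1$, but cannot be approximated well from products.

**Proposition 3.1.** *There is an absolute constant $L\ge1$ with the following property. Let $m=2J+2$ and $0<\sigma\le1$. There is a random matrix $A\succeq0$ of order $m$ such that, for every procedure making $J$ queries to $A$, with probability at least $0.9$:*

1. *$\|A\|\le Lm^2$ and $A_{11}\ge\sigma^2/L$;*
2. *the kernel of $A$ is spanned by $z=e_1+y$, where $y\perp e_1$ and $\|y\|\le L\sigma$, and the nonzero eigenvalues are at least $1/L$;*
3. *$x^\top Ax\ge\sigma^2x_1^2/L$ for every $x$ in the span of the queries.*

*The same holds for any $m\ge J+1$, with a constant $L$ that depends only on $m$.*

*Proof.* Let $G=(b,G')$ be an $(m-1)\times m$ standard Gaussian matrix with first column $b$. Set
$$W=G^\top G,\qquad D=\operatorname{diag}(\sigma,\sqrt m,\dots,\sqrt m),\qquad A=DWD .$$
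Item 1 follows from $\mathbb E\|G\|\le2\sqrt m$ [10] and $A_{11}=\sigma^2\|b\|^2$.

For item 2, we have $y=-\sigma G'^{-1}b/\sqrt m$. By rotational invariance, $\|b\|/\|G'^{-1}b\|$ is distributed as the distance from one row of $G'$ to the span of the others, that is, as $|\mathcal N(0,1)|$. This bounds $\|y\|$. Also, the smallest singular value of $G'$ is below $t/\sqrt m$ with probability at most $Ct$ [11]. Interlacing with the principal submatrix $mG'^\top G'$ bounds the nonzero eigenvalues. Thus items 1 and 2 hold with probability at least $0.95$ when $L$ is large.

A product $Av$ is obtained from the product $W(Dv)$. For item 3, it therefore suffices to show that $x_1^2\le L\,x^\top Wx$ on the span of any $J$ adaptive queries to $W$. We may fix the randomness of the procedure and assume that its queries $v_j$ are orthonormal. Let $V_j$ be the span of the first $j$ queries.

We use Bartlett's decomposition adaptively, as in [6]. After $j$ queries,
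$$W=\sum_{i\le j}l_il_i^\top+S_j,\qquad l_i=\chi_iv_i+g_i,\qquad S_jV_j=\{0\}.$$
The vectors $l_1,\dots,l_j$ carry the same information as the answers. Given the first $j-1$ answers, the following are independent:

- $\chi_j^2$, which is chi-square with $m-j$ degrees of freedom;
- $g_j$, which is standard Gaussian in $V_j^\perp$;
- $S_j$, which is Wishart on $V_j^\perp$ with $m-j-1$ degrees of freedom.

To see this by induction, write $S_{j-1}$ as the Gram matrix of a Gaussian matrix in a basis starting with $v_j$. Then rotate the rows so that the first column has a single nonzero entry.

Now define
$$r_0=e_1,\qquad t_j=\frac{r_{j-1}^\top v_j}{\chi_j},\qquad r_j=r_{j-1}-t_jl_j .$$
Then $r_j\perp V_j$ and $e_1=\sum_{i\le J}t_il_i+r_J$. For $x\in V_J$, the Cauchy–Schwarz inequality gives
$$x_1^2\le\Big(\sum_{i\le J}t_i^2\Big)\sum_{i\le J}(l_i^\top x)^2=\Big(\sum_{i\le J}t_i^2\Big)\,x^\top Wx .\tag{6}$$
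When $m=2J+2$, we have $\mathbb E\chi_j^{-2}=1/(m-j-2)\le1/J$. Conditionally on the first $j-1$ answers,
$$\mathbb E\,t_j^2\le\frac{\|r_{j-1}\|^2}J,\qquad \mathbb E\|r_j\|^2=\|r_{j-1}\|^2+\frac{2(r_{j-1}^\top v_j)^2}{m-j-2}\le\Big(1+\frac2J\Big)\|r_{j-1}\|^2 .$$
Hence $\mathbb E\sum_it_i^2\le e^2$. Markov's inequality and (6) prove item 3 with probability at least $0.95$.

For general $m\ge J+1$, use instead $|t_j|\le\|r_{j-1}\|/\chi_j$ and $\|r_j\|\le(1+\|g_j\|/\chi_j)\|r_{j-1}\|$. These bound $\sum_it_i^2$ by an almost surely finite variable whose law does not depend on the procedure. ∎

**Proposition 3.2.** *For outer points of ellipsoids, $R_k^{\rm ran}\ge c\sqrt\kappa/k$ if $n\ge2k+4$. If only $n\ge k+2$, then $R_k^{\rm ran}\ge c_n\sqrt\kappa$, where $c_n>0$ depends only on $n$.*

*Proof.* Apply Proposition 3.1 with $m=2k+4$ in the first case and $m=n$ in the second. We prove that $R_k^{\rm ran}\ge\sqrt\kappa/(6L^2m)$. Put
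$$\sigma=\frac{3Lm}{\sqrt\kappa},\qquad\varepsilon=\frac{\sigma^2}{8L}.$$
We may assume $L\sigma\le1$, since the claim is trivial otherwise. Extend $A$ by zeros to order $n$, and take
$$B=A+\varepsilon I,\qquad r=2\varepsilon,\qquad x^0=e_1 .$$
The eigenvalues lie in $[\varepsilon,\varepsilon+Lm^2]$, and $1+Lm^2/\varepsilon\le\kappa$. The point $x^0$ is outer by item 1. By item 2, $q(z)=\varepsilon\|z\|^2\le r$, so $\delta\le L\sigma$.

By item 3, an output with $q(x)\le r$ satisfies $\sigma^2x_1^2/L\le2\varepsilon$, that is, $|x_1|\le1/2$. Therefore $\|x-x^0\|/\delta\ge1/(2L\sigma)$, as claimed. ∎

The bound remains valid if the method may return any point of the solid ellipsoid. It is therefore not caused by the requirement of landing exactly on $\mathcal Q$.

### 3.3 Hiding an eigenvector

As in [7], let
$$H=G+\tau uu^\top,\qquad\tau>1 .$$
Here $u$ is uniform on the unit sphere of $\mathbb R^n$. The matrix $G$ is independent of $u$ and belongs to the Gaussian orthogonal ensemble, with variance $1/n$ off the diagonal and $2/n$ on it. From now on, $n_0$ denotes a sufficiently large absolute constant.

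**Proposition 3.3.** *Let $n\ge n_0$, $J\le n^{1/20}$ and $\tau^J\le n^{1/20}$. For every procedure making $J$ queries to $H$, with probability at least $0.95$, we have $\|G\|\le2+n^{-1/4}$ and*
$$x^\top Hx\le(2+2n^{-1/4})\|x\|^2\qquad\text{on the span of the queries.}$$

*Proof.* The bound on $\|G\|$ follows from $\mathbb P(\|G\|>2+t)\le2e^{-nt^2/4}$ [10].

Assume again that the procedure is deterministic, with orthonormal queries. Let $\Pi_j$ be the orthogonal projector onto $V_j^\perp$, and set
$$b_j=u^\top v_j,\qquad g_j=\Pi_jGv_j,\qquad y_j=\Pi_jHv_j=g_j+\tau b_j\Pi_ju .$$
Given the earlier answers, the $j$-th answer is equivalent to the pair $(v_j^\top Hv_j,y_j)$. Given also $u$, the compression of $G$ to $V_{j-1}^\perp$ is Gaussian orthogonal with the same variances. Hence $v_j^\top Gv_j\sim\mathcal N(0,2/n)$ and $g_j\sim\mathcal N(0,\Pi_j/n)$ are conditionally independent.

Define unit vectors $f_j$ recursively, as functions of the first $j-1$ answers, so that
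$$f_j\perp Z_{j-1}:=\operatorname{span}\{f_i,y_i:i<j\},\qquad v_j\in Z_{j-1}+\mathbb Rf_j .$$
The Gaussian density of the first $j-1$ answers depends on $u$ only through $u^\top v_i$ and $u^\top y_i$ for $i<j$. The conditional law of $u$ is therefore invariant under the rotations that fix $Z_{j-1}$ pointwise. It follows that $\mathbb E(u^\top f_j)^2\le1/(n-2J)$.

Consequently, each of the $O(J^2)$ variables
$$u^\top f_j,\qquad u^\top g_j,\qquad f_i^\top g_j\ \ (i\le j),\qquad g_i^\top g_j\ \ (i<j),\qquad\|g_j\|^2-1$$
has second moment $O(1/n)$. With probability $1-O(n^{-1/10})$, they are all at most $\varepsilon=n^{-2/5}$ in absolute value. We work on this event.

Put $\alpha_j=(b_1^2+\dots+b_j^2)^{1/2}$, with $\alpha_0=0$. We show by induction that $\tau\alpha_j\le n^{-1/4}$. Suppose that this holds up to some $j<J$. Then $\|y_i-g_i\|\le n^{-1/4}$ for $i\le j$. The Gram matrix of
$$f_1,\dots,f_{j+1},\ y_1,\dots,y_j$$
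thus differs from the identity by $O(Jn^{-1/4})=O(n^{-1/5})$ in norm. The span of these vectors contains $V_{j+1}$, and $|u^\top y_i|\le\tau|b_i|+\varepsilon$. Hence
$$\alpha_{j+1}\le(1+Cn^{-1/5})\big(\tau\alpha_j+\sqrt{2J}\,\varepsilon\big).$$
Since $(1+Cn^{-1/5})^J\le2$, iterating this inequality gives
$$\tau\alpha_{j+1}\le3J^{3/2}\tau^J\varepsilon\le3n^{-11/40}\le n^{-1/4}.$$
This completes the induction. Finally, $x^\top Hx\le(\|G\|+\tau\alpha_J^2)\|x\|^2$ on $V_J$. ∎

**Proposition 3.4.** *Let $n\ge n_0$, $n^{-1/40}\le\gamma\le1$ and $J\le(\log n)/(20\gamma)$. There is a random symmetric matrix $N$ of order $n$ such that, for every procedure making $J$ queries to $N$, with probability at least $0.9$:*

1. *$\|N\|\le5$, one eigenvalue is at most $-\gamma^2/5$, and the others are at least $\gamma^2/5$;*
2. *$x^\top Nx\ge0$ on the span of the queries.*

*Proof.* Take $\tau=1+\gamma$ and $N=(2+\gamma^2/4)I-H$. Proposition 3.3 applies, and $2n^{-1/4}\le\gamma^2/20$. This gives item 2 and the bound on $\|N\|$. By interlacing, all eigenvalues of $N$ but one are at least $\gamma^2/5$.

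It remains to find the negative eigenvalue. In a suitable orthonormal basis starting with $u$, the matrix $G$ is tridiagonal. Its diagonal entries are $\mathcal N(0,2/n)$, and its $i$-th off-diagonal entry is $n^{-1/2}$ times a chi variable with $n-i$ degrees of freedom [12].

Consider the vector $(\tau^{-i})_{1\le i\le n}$ in this basis. If the diagonal entries of $G$ were $0$ and its off-diagonal entries were $1$, the Rayleigh quotient of $H$ at this vector would be $\tau+\tau^{-1}+O(\tau^{-2n})$. The entries of index $i$ differ from these values by $O(n^{-1/2}+i/n)$ in mean. Averaging with the geometric weights changes the quotient by $O(n^{-1/2}+1/(\gamma n))=O(n^{-1/2})$ in mean. By Markov's inequality, with probability at least $0.95$,
$$\lambda_{\max}(H)\ge\tau+\tau^{-1}-n^{-1/4}\ge2+\gamma^2/2-n^{-1/4}.$$
Hence $\lambda_{\min}(N)\le-\gamma^2/5$. ∎

### 3.4 Hyperboloid case, outer point

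We now combine the two matrices. The first forces the method to make a long move. The second provides a short move that the method cannot find.

**Proposition 3.5.** *For outer points of hyperboloids,*
$$R_k^{\rm ran}\ge c\left(1+\frac{\sqrt\kappa}k\right)\left(1+\sqrt\kappa\,\min\left\{1,\frac\ell k\right\}\right)\qquad\text{if }n\ge\max\{n_0,\kappa^{40}\},$$
*and $R_k^{\rm det}\ge c\sqrt\kappa\,(1+\sqrt\kappa/k)$ if $n\ge3k+7$.*

*Proof.* Let $m=2k+4$, and take $A$ from Proposition 3.1 with $\sigma=1$. For $0<\beta\le1$, set
$$B_1=\begin{pmatrix}2L\beta^2&\beta e_1^\top\\ \beta e_1&A\end{pmatrix}.$$
We first bound its singular values. Clearly $\|B_1\|\le Cm^2$. Suppose that $B_1(s,v)=(s',v')$ is a unit vector. Multiplying the second block row by the null vector $z$ gives $\beta s=z^\top v'$, so $|s|\le C/\beta$. Then $\|Av\|\le C$, so $v=tz+v^\perp$ with $\|v^\perp\|\le C$. The first row gives $|v_1|\le C/\beta$, and hence $|t|\le C/\beta$. Thus the singular values of $B_1$ lie in $[\beta/C_1,C_1m^2]$ for an absolute constant $C_1\ge5$.

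Put
$$\gamma=\min\left\{1,\frac{\log(n/2)}{20J}\right\}.$$
Then $\gamma\ge1/J$, and $\gamma$ is of order $\min\{1,\ell/k\}$. In both cases below, $N$ is the matrix of Proposition 3.4 on the remaining coordinates. Its order is at least $n/2\ge\kappa^{20}$, and $\gamma\ge\kappa^{-1/2}$, so that proposition applies.

*Case 1: $\kappa\ge C_1^2m^2$.* Take $\beta=C_1^2m^2/\kappa$ and
$$B=B_1\oplus m^2N,\qquad r=L\beta^2/4,\qquad x^0=(1,0,0),$$
with $A$ and $N$ independent. Since $m\gamma\ge1$, all singular values lie in $[\beta/C_1,C_1m^2]$, whose endpoints have ratio $\kappa$. The point $x^0$ is outer, because $q(x^0)=2L\beta^2$. Moving along the negative eigenvector of $N$ gives
$$\delta\le\frac{\sqrt{10L}\,\beta}{m\gamma}.$$
On the other hand, the output $x=(s,v,w)$ satisfies
$$q(x)\ge2L\beta^2s^2+2\beta sv_1+v_1^2/L\ge L\beta^2s^2 .$$
Feasibility forces $|s|\le1/2$. Therefore
$$\frac{\|x-x^0\|}{\delta}\ge\frac{c\,m\gamma}{\beta}\ge\frac{c\,\kappa\gamma}{k},$$
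which is the claimed order in this case.

*Case 2: $\kappa<C_1^2m^2$.* The factor $1+\sqrt\kappa/k$ is now bounded. If $\kappa\gamma^2<25$, the claim is trivial. Otherwise take
$$B=(1)\oplus\tfrac\kappa5N,\qquad r=1,\qquad x^0=(2,0).$$
The singular values lie in $[1,\kappa]$, and $\delta\le5\sqrt3/(\gamma\sqrt\kappa)$. The first coordinate of a feasible output is at most one. The ratio is therefore at least $c\gamma\sqrt\kappa$.

For a deterministic method, use the same two instances with $\gamma=1$. First run the method with $N=I$. In Case 1, fix a realization of $A$ for which Proposition 3.1 holds in this run. The block $N$ has order at least $k+2$, so it contains a unit vector $u$ orthogonal to all $k+1$ queries. Replacing $N$ by $I-2uu^\top$ changes no answer. This matrix has both properties of Proposition 3.4 with $\gamma=1$, so the same estimates apply. ∎

### 3.5 Inner points

**Proposition 3.6.** *Consider inner points.*

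1. *If $n\ge k+2$, then $R_k^{\rm det}\ge\sqrt\kappa$ for ellipsoids, and $R_k^{\rm det}=\infty$ for hyperboloids.*
2. *Let $n\ge\max\{n_0,\kappa^{40}\}$ and $k\ge4$. For ellipsoids, $R_k^{\rm ran}\ge c\min\{\sqrt\kappa,n^{1/(50k)}\}$. For hyperboloids, $R_k^{\rm ran}=\infty$ if $\kappa\ge25$ and $k+1\le\sqrt\kappa\,\ell/100$.*

*Proof.* Take $x^0=0$ throughout.

For item 1, answer as if $B=I$, respectively $B=-I$, and then choose a unit vector $u$ orthogonal to all $k+1$ queries. The answers are also those of $I+(\kappa-1)uu^\top$, respectively $-I+2uu^\top$. In the first instance, a feasible output has norm one, while $\delta=\kappa^{-1/2}$. In the second, the output satisfies $q(x)\le0$.

For the ellipsoid in item 2, put $\tau=\min\{\kappa/8,n^{1/(20J)}\}$. We may assume $\tau\ge2$, and then Proposition 3.3 applies. The matrix $B=H+3I$ has its eigenvalues in $[1/2,4\tau]$, and the largest is at least $\tau$. Thus $\delta\le\tau^{-1/2}$. The output satisfies $q(x)\le6\|x\|^2$, so the ratio is at least $\sqrt{\tau/6}$. Note that $40J\le50k$.

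For the hyperboloid, take $B=-N$ with $\gamma=5/\sqrt\kappa$ in Proposition 3.4. The output satisfies $q(x)\le0$, and is therefore infeasible. ∎

### 3.6 Comparison of the four cases

**Theorem 3.7.**

1. *For outer points of ellipsoids, $k\ge1$ and $n\ge2k+4$,*
$$c\left(1+\frac{\sqrt\kappa}k\right)\le R_k^{\rm ran}\le R_k^{\rm det}=\rho_k(\kappa)\le\sqrt{2+\frac{6\kappa}{k^2}} .$$
2. *On the same class, for every $n\ge2$ and $\rho\ge2$, the least number of products that achieves ratio $\rho$ is $\Theta(\min\{n,\lceil\sqrt\kappa/\rho\rceil\})$, with or without randomization. No method with $k\le n-2$ has a ratio bounded independently of $\kappa$.*
3. *For $k\ge6$, the optimal ratios are given by Table 1, up to absolute constant factors. The deterministic column holds for $n\ge3k+7$, and the randomized column for $n\ge\max\{n_0,\kappa^{40}\}$. All upper bounds are achieved by Algorithm 1.*

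**Table 1.** Optimal ratio of a $k$-product quasi-projection, with $\ell=\log n$.

| Class | Deterministic | Randomized |
|---|---|---|
| Ellipsoid, outer point | $1+\sqrt\kappa/k$ | $1+\sqrt\kappa/k$ |
| Ellipsoid, inner point | $\sqrt\kappa$ | between $\min\{\sqrt\kappa,n^{1/(50k)}\}$ and $\min\{\sqrt\kappa,n^{1/k}\}$ |
| Hyperboloid, outer point | $\sqrt\kappa\,(1+\sqrt\kappa/k)$ | $(1+\sqrt\kappa/k)(1+\sqrt\kappa\min\{1,\ell/k\})$ |
| Hyperboloid, inner point | $\infty$ | $\infty$ if $\kappa\ge25$ and $k+1\le\sqrt\kappa\,\ell/100$; at most $3$ if $k\ge C\sqrt\kappa\,\ell$ |

*Proof.* Item 1 combines Propositions 2.3, 2.4 and 3.2.

For item 2, Propositions 2.2 and 2.4 show that $\lceil\sqrt{12\kappa}/\rho\rceil$ products suffice. So do $n$ products, since they reveal $B$. Conversely, if $n\ge2k+4$, then Proposition 3.2 gives $k\ge c\sqrt\kappa/\rho$. Otherwise $k\ge n/6$. The last assertion is the second part of Proposition 3.2.

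The first row of the table follows from item 1. If $n<2k+4$ in the randomized column, then $\sqrt\kappa/k$ is bounded, and Propositions 2.2 and 2.4 suffice. The other rows follow from Propositions 2.8, 2.9, 3.5 and 3.6. ∎

## 4 Conclusion

Outside an ellipsoid, the centre-based quasi-projection of [1] cannot be improved by another deterministic one-product method when $n\ge3$. As long as $n\ge2k+4$, using $k$ products improves its worst-case ratio by a factor of order at most $k$, even with randomization. A guarantee for all ellipsoids requires almost as many products as recovering the matrix. The good behaviour of quasi-projections on the random instances of [1] therefore cannot extend to a bound independent of the conditioning.

Randomization matters in the other three cases. It removes the dependence on $\kappa$ inside an ellipsoid, and it lowers the ratio for outer points of a hyperboloid. For inner points of a hyperboloid and $k\le n-2$, it is needed even to guarantee a feasible output.

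Several questions remain. We have not optimized the condition $n\ge\kappa^{40}$, and the lower bounds that involve $\log n$ are not established in moderate dimension. For inner points of ellipsoids, the exponent of $n$ is determined only up to a constant factor. Finally, our lower bounds do not apply to methods that read individual entries of $B$ or have access to a preconditioner.
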